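# Local-Global Updates Mixing Converges at a Width Logarithmic in the Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

LG-Mix (Jiang et al., 2024) personalizes federated models by mixing each client's local update with the global update. Its convergence theorem for two-layer ReLU networks requires a width quartic in the total sample size, a nonsingular pooled kernel, and a learning rate that shrinks with both the sample size and the number of local steps. We remove all three requirements. If the mixing ratios are at least $\alpha>0$, the width needs to be polynomial only in $1/\alpha$ and single-client quantities, and logarithmic in the number $N$ of clients. The ratios may be client-specific and adaptive, and labels may conflict across clients. With enough local steps, $\tilde O(1/\alpha)$ communication rounds suffice. We also determine how much width collaboration costs. For fixed local sample size and conditioning, small learning rates, comparable ratios and $N\ge1/\alpha$, the worst-case width is of order $\log N+1/\alpha$, up to a factor $\log(1/\alpha)$ in the second term.

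## 1 Introduction

Personalized federated learning (PFL) trains one model per client while letting the clients share information. In LG-Mix, client $c$ gives weight $\lambda_c(t)$ to its own update in round $t$, and the remaining weight to the aggregated update.

Jiang et al. (2024, Theorem 1) analyze this scheme for $N$ clients, $n$ samples in total, $K$ local steps and a ratio common to all clients. They obtain linear convergence when the width $m$ and the local learning rate $\eta$ satisfy
$$m=\Omega\big(s_0^{-4}n^4\log(n/\delta)\big),\qquad \eta=O\big(s_0/(\kappa Kn^2)\big).$$
Here $s_0$ and $\kappa$ are the least eigenvalue and the condition number of the neural tangent kernel (NTK) of the *pooled* data. They also state a version for client-specific ratios under the same conditions, without a separate proof.

These conditions come from the analysis of a single shared model, and they fit personalization poorly. Every network must grow when new clients join. The theorem is void if two clients hold the same input, since then $s_0=0$. Local steps bring no gain, and the resulting bound on the number of rounds is at least of order $Nn^2$.

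A personalized model has only its own client's data to fit, so one may ask whether a width adequate for one client is adequate for the federation. The difficulty is that the global update enters every model. At such a width the pooled problem can be under-parameterized, and the global update can push a client out of the kernel regime.

This paper answers the question with three results.

- **Theorem 1** proves linear convergence for arbitrary ratios in $[\alpha,1]$ and any $K$, at a width that depends on $n$ only through $\log n$. It covers the trace rule that LG-Mix actually uses. For any fixed global learning rate $\eta_g\le1$, it also implies the original theorem, with the local term of the rate larger by a factor $N$.
- **Theorem 2** reduces the dependence of the width on $\alpha$ to $1/\alpha$, for small learning rates and ratios that are comparable across clients.
- **Theorem 3** shows that below widths of order $\log N$ or $1/(\alpha\log(1/\alpha))$, training can fail permanently.

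## 2 Related Works

**Over-parameterized Federated Learning.** For centralized training of the network studied here, the width bound of Du et al. (2019) was improved to $\tilde O(n^4/s_0^4)$ by Song & Yang (2019). Oymak & Soltanolkotabi (2020) give a bound that adapts to the spectral norm of the data, and Munteanu et al. (2022) reach quadratic width with a different initialization and scaling. Huang et al. (2021) carried the quartic bound over to FedAvg, and Jiang et al. (2024) build on their proof.

Deep networks were treated by Deng et al. (2022), by Song et al. (2023), who use a layer as wide as the total sample size, and by Jian & Liu (2025), who assume a full-rank pooled NTK. Wang et al. (2023) analyze shared and personalized neurons when all inputs are pairwise non-parallel. We know of no earlier zero-loss guarantee for update mixing whose width is logarithmic in $N$. We claim no improvement for the centralized case $N=1$.

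**Personalization and Local Updates.** Deng et al. (2020) mix local and global models. Labbi et al. (2026) prove convergence to personalized solutions under arbitrary heterogeneity in linear stochastic approximation. They split the error into consensus and disagreement parts, and our Proposition 1 uses a split of the same kind. Our potential is the surrogate loss that Charles & Konečný (2021) introduced for local steps on quadratics.

**Nonsmooth Training Dynamics.** We borrow the freezing of activations from Li & Liang (2018), the path-length and sign-change arguments from Oymak & Soltanolkotabi (2020), and the distance to the solution set as a potential from Liu et al. (2023). Our Lemma 4 is a discrete substitute for the chain rule along curves of Davis et al. (2020) and Bolte & Pauwels (2021). Chzhen & Schechtman (2026) study rates of subgradient descent on general semialgebraic functions.

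## 3 LG-Mix and Its Mixed Kernel

We first specify the network and the algorithm, and then define the quantities that govern convergence.

### 3.1 The Network and the Updates

Client $c\in[N]$ holds the samples $(x_i,y_i)$, $i\in S_c$, with $|x_i|=1$, $|y_i|\le1$ and $1\le|S_c|\le b$. We write $|\cdot|$ for Euclidean and operator norms. Let $X_c$ be the input matrix of client $c$, and let $L=\max_c|X_c|^2\in[1,b]$.

The aggregation weights $p_c>0$ sum to one. For families of vectors indexed by clients, put
$$\langle v,v'\rangle=\sum_cp_cv_c^Tv_c',\qquad \|v\|^2=\langle v,v\rangle,\qquad \bar v=\sum_cp_cv_c .$$

As in Jiang et al. (2024), the network is
$$f(w,x)=m^{-1/2}\sum_{r=1}^ma_r\phi(w_r^Tx),\qquad \phi(z)=\max\{z,0\}.$$
The signs $a_r$ are uniform and stay fixed. All models start from the same $w^0$, with $w^0_r\sim\mathcal N(0,I)$, and all these variables are independent.

Let $F_c(w)=(f(w,x_i))_{i\in S_c}$ and $\xi_c(w)=y_c-F_c(w)$. Let $J_c(w)$ be the matrix with columns $m^{-1/2}(a_r\mathbb 1\{w_r^Tx_i\ge0\}x_i)_{r\le m}$, $i\in S_c$. We call these indicators *gates*.

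In round $t$, client $c$ starts from $w_c(t,0)=w_c(t)$ and takes $K$ gradient steps:
$$w_c(t,k+1)=w_c(t,k)+\eta J_c(w_c(t,k))\,\xi_c(w_c(t,k)).$$
Its local update is $g_c(t)=w_c(t,K)-w_c(t)$. With a global learning rate $\eta_g\in(0,1]$, the global and personalized models become
$$u(t+1)=u(t)+\eta_g\bar g(t),\qquad w_c(t+1)=w_c(t)+\lambda_c(t)g_c(t)+(1-\lambda_c(t))\eta_g\bar g(t).$$
We write $\xi(t)=(\xi_c(w_c(t)))_c$ and $h=\eta K$.

### 3.2 Mixing Ratios

A *schedule with floor $\alpha$* is any array $\lambda_c(t)\in[\alpha,1]$. Put $\alpha_t=\min_c\lambda_c(t)$. The schedule is *balanced* if $\lambda_c(t)\le2\alpha_t$ for all $c,t$. In particular, a ratio common to all clients is balanced.

The *trace rule* of LG-Mix is $\lambda_c(t)=\operatorname{tr}\Sigma_c/(\operatorname{tr}\Sigma_c+\operatorname{tr}\Sigma)$. With the features $\varphi(w,x)=(\phi(w_r^Tx))_{r\le m}$, the traces are
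$$\operatorname{tr}\Sigma_c=\sum_{k<K}\sum_{i\in S_c}|\varphi(w_c(t,k),x_i)|^2,\qquad \operatorname{tr}\Sigma=K\sum_{i\in S_c}|\varphi(u(t),x_i)|^2 .$$

The following inequalities let one potential serve all schedules.

**Proposition 1.** *Let $g_c$ be any vectors and $\lambda_c\in[\alpha,1]$. Put $d_c=\lambda_cg_c+(1-\lambda_c)\eta_g\bar g$ and $\Gamma=2\langle g,d\rangle-\|d\|^2$. Then*
$$\Gamma\ge\alpha\|g\|^2+(1-\alpha)\eta_g|\bar g|^2,\qquad \Gamma\ge|\eta_g\bar g|^2,\qquad \|d\|^2\le2\Gamma .$$

*Proof.* Put $g_c'=g_c-\eta_g\bar g$. Then $\|g'\|^2=\|g\|^2-\eta_g(2-\eta_g)|\bar g|^2$ and $g_c-d_c=(1-\lambda_c)g_c'$. Hence
$$\Gamma=\|g\|^2-\|g-d\|^2=\eta_g(2-\eta_g)|\bar g|^2+\sum_cp_c\lambda_c(2-\lambda_c)|g_c'|^2 .$$
Now use $\lambda_c(2-\lambda_c)\ge\max\{\alpha,\lambda_c^2\}$, $\eta_g(2-\eta_g)\ge\eta_g\ge\eta_g^2$ and $d_c=\eta_g\bar g+\lambda_cg_c'$. ∎

### 3.3 The Mixed Kernel

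Let $J_c=J_c(w^0)$ and $H_c=J_c^TJ_c$. Define operators, self-adjoint for $\langle\cdot,\cdot\rangle$, by
$$(Dv)_c=H_cv_c,\qquad (Gv)_c=J_c^T\sum_{c'}p_{c'}J_{c'}v_{c'},\qquad M(\alpha)=\alpha D+(1-\alpha)\eta_gG .$$
For uniform weights, $G=H/N$, where $H$ is the pooled Gram matrix. Jensen's inequality gives $0\preceq G\preceq D$, so $M(\alpha)$ is nondecreasing in $\alpha$.

Writing $s_{\min}$ for the least eigenvalue, set
$$s=\min_cs_{\min}(\mathbb EH_c),\quad \mu=s_{\min}(\mathbb EM(\alpha)),\quad \tau=\min\{h,1/s\},\quad \nu=\max\Big\{\alpha s,\frac{\mu}{1+\tau L}\Big\}.$$
We assume $s>0$, which is a condition on each client separately. Note that $\alpha s\le\nu\le\mu\le s\le1/2$.

Finally, let
$$P_c=\eta\sum_{k<K}(I-\eta H_c)^k,\qquad V_c=\xi_c^TP_c\xi_c,\qquad V=\sum_cp_cV_c ,$$
and let $P$ be the block-diagonal operator with blocks $P_c$.

## 4 Convergence Analysis

Throughout, $C$ is a sufficiently large absolute constant and $\delta\in(0,1)$.

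**Theorem 1.** *Let $\alpha\in[0,1]$, $\eta\le1/L$ and $K\ge1$. Suppose that $\nu>0$ and*
$$m\ge C\,bL^3\nu^{-4}\log(2n/\delta).$$
*With probability at least $1-\delta$, the following hold simultaneously for all schedules with floor $\alpha$ and all $t$.*

*(a) The potential contracts:*
$$V(t+1)\le V(t)-\tfrac12\big\langle P\xi(t),M(\alpha_t)P\xi(t)\big\rangle\le(1-\nu\tau/6)V(t).$$
*Consequently, $\|\xi(t)\|^2\le2(1+\tau L)e^{-\nu\tau t/6}\|\xi(0)\|^2$.*

*(b) If also $h\le\sqrt\nu/(CL^{3/2})$, then*
$$\|\xi(t+1)\|^2\le\|\xi(t)\|^2-\tfrac h2\big\langle\xi(t),M(\alpha_t)\xi(t)\big\rangle .$$

Since the event does not depend on the schedule, the ratios may be chosen adaptively.

**Corollary 1.** *Let $\eta\le1/L$, $K\ge1/(\eta s)$ and $m\ge CbL^3s^{-4}\log(2n/\delta)$. With probability at least $1-\delta$, LG-Mix with the trace rule, with or without averaging the ratios over past rounds, satisfies*
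$$\|\xi(t)\|^2\le(4L/s)\,e^{-t/18}\|\xi(0)\|^2\quad\text{for all }t.$$

When the pooled kernel is singular, the width in Theorem 1 can scale as $\alpha^{-4}$. The next two results identify the correct exponent for small learning rates.

**Theorem 2.** *Let $\alpha\in(0,1]$ and $h\le\exp(-Cb/(\alpha s))$. Suppose that*
$$m\ge C\,bL^6s^{-7}\Big(\log\frac{2n}\delta+\frac1\alpha\log\frac2\delta\Big).$$
*With probability at least $1-\delta$, for all balanced schedules with floor $\alpha$ and all $t$,*
$$\|\xi(t)\|^2\le5e^{-\alpha sht/20}\|\xi(0)\|^2 .$$

**Theorem 3.** *Let $p_c=1/N$, $\eta_g=1$, $h\le1/C$ and $\alpha\in(0,1]$. Suppose that either*

*(i) $m\le\log_2N$, or*

*(ii) $N\ge1/\alpha$ and $m\log(40m)\le1/(C\alpha)$.*

*Then there are data with $b=L=1$ and $s=1/2$, and a common ratio $\lambda(t)\in\{\alpha,1\}$, such that with probability at least $1/3$ some client has $|\xi_c(t)|\ge1$ for all large $t$.*

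The proofs are in Appendices B, C and D.

**Discussion of the convergence results.** For $\alpha>0$, the guarantees compare as follows, with constants and logarithms omitted.

| | Jiang et al. (2024) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Nonsingular kernel | pooled | local | local |
| Width | $n^4/s_0^4$ | at most $bL^3/(\alpha s)^4$ | $bL^6/(\alpha s^7)$ |
| Learning rate | $\eta K\le s_0/(\kappa n^2)$ | $\eta\le1/L$, any $K$ | $\eta K\le e^{-Cb/(\alpha s)}$ |
| Bound on rounds | $Nn^2$ or more | $1/\alpha$ if $\eta K\ge1/s$ | $1/(\alpha s\eta K)$ |

*The original theorem is a special case.* Take $p_c=1/N$, $b=n/N$, a fixed $\eta_g\le1$ and the original learning rate. Then $\nu\ge\eta_gs_0/(2N)$ even for $\alpha=0$. So the original width suffices, and the condition in (b) holds. For a common ratio, (b) gives in the unweighted norm
$$|\xi(t+1)|^2\le|\xi(t)|^2-\zeta\eta_g(1-\lambda(t))s_{\min}(H)|\xi(t)|^2-N\zeta\lambda(t)\sum_cs_{\min}(H_c)|\xi_c(t)|^2,$$
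where $\zeta=\eta K/(2N)$. This is their inequality with an additional factor $N$ in the last term.

*The rate matches the linearized dynamics on every dataset.* Let $\gamma=s_{\min}(P^{1/2}M(\alpha)P^{1/2})$. Theorem 1(a) contracts $V$ by $1-\gamma/2$ under every schedule. The linearized network with constant ratio $\alpha$ obeys $\xi(t+1)=(I-M(\alpha)P)\xi(t)$. Its slowest mode multiplies $V$ by exactly $(1-\gamma)^2\ge1-2\gamma$.

*The width is nearly sharp.* Fix $b$, $s$ and $\delta=1/4$, and let $N\ge\max\{2,1/\alpha\}$. In the setting of Theorem 2, the least width that guarantees convergence lies between constant multiples of
$$\log N+\frac1{\alpha\log(2/\alpha)}\qquad\text{and}\qquad\log N+\frac1\alpha .$$
Purely local training needs only width $O(\log N)$, so the second term is the cost of mixing.

## 5 Conclusion

LG-Mix does not need to over-parameterize the pooled data. With the trace rule, a single-client width, increased by a logarithmic factor, gives convergence in logarithmically many rounds under arbitrary heterogeneity.

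Some questions remain open. The learning rate in Theorem 2 is independent of $N$, $m$ and the input dimension, but it is exponentially small in $b/(\alpha s)$. We do not know whether width $O(\log N+1/\alpha)$ suffices at polynomial learning rates. The lower bound in $\alpha$ loses a logarithm and uses a ratio that changes once. Like the original theorem, our results concern the training error under full-batch local steps.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $B$ | largest initial error norm of a client, $\max_c\lvert\xi_c(0)\rvert$ |
| $\epsilon$ | bound on the change of a Jacobian |
| $R$ | pre-activation threshold used to count gates that may change |
| $\omega$ | an absolute constant, fixed sufficiently small in each proof |
| $C$ | absolute constants that may change between occurrences |

Constants inside estimates do not depend on $\omega$. Those in the statements of the theorems are chosen after $\omega$.

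## Appendix B Global Convergence

### B.1 Formulation

Let $A$ have columns $m^{-1/2}(a_r\pi_{ir}x_i)_r$, $i\in S_c$, for real numbers $\pi_{ir}$. The $r$-th block of $Av$ satisfies
$$|(Av)_r|^2\le\frac Lm\sum_i\pi_{ir}^2v_i^2. \tag{1}$$
Thus every average $A$ of matrices $J_c(w)$ satisfies $|A|\le\sqrt L$ and $|(Av)_r|\le\sqrt{L/m}\,|v|$. Also, if at most $j$ gates of each sample differ between $w$ and $w^0$, then $|J_c(w)-J_c|^2\le Lj/m$.

Integrating each ReLU along a segment gives the secant formula
$$F_c(w')-F_c(w)=A^T(w'-w),\qquad A=\int_0^1J_c(w+\theta(w'-w))\,d\theta. \tag{2}$$

We call a matrix $A$ *$\epsilon$-close* if $|A|\le\sqrt L$ and $|A-J_c|\le\epsilon$.

Suppose that $H_c\succeq s/2$ and $\eta\le1/L$. An eigenvalue $x\in[s/2,L]$ of $H_c$ corresponds to the eigenvalue $P(x)=(1-(1-\eta x)^K)/x$ of $P_c$. Using $0\le(1-\eta x)^K\le1/(1+hx)$ and the sum that defines $P_c$, we get
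$$\frac\tau{1+\tau x}\le P(x)\le2\tau,\qquad \frac{\tau s}3\le xP(x)\le1,\qquad (1-\eta x)^K\le\frac{P(x)}\tau. \tag{3}$$

### B.2 Useful Lemmas

The first lemma collects all the properties of the initialization that the upper bounds use.

**Lemma 1.** *Let $R\in(0,1]$ and $m\ge C(1/R+L/s)\log(2n/\delta)$. With probability at least $1-\delta$:*

1. *$H_c\succeq s/2$ for all $c$.*
2. *For every $i$, at most $2Rm$ neurons have $|x_i^Tw_r^0|\le R$.*
3. *$B^2\le Cb\log(2n/\delta)$ and $\|\xi(0)\|^2\le Cb\log(2/\delta)$.*
4. *$|\varphi(w^0,x_i)|^2\ge m/4$ for every $i$.*

*If also $m\ge C(L/\mu)\log(2n/\delta)$, the event may be taken to include $M(\alpha)\succeq\mu/2$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $L/m$. If the expected sum has least eigenvalue $\mu$, then the sum has least eigenvalue at least $\mu/2$, except with probability $ne^{-m\mu/(8L)}$. By (1), $M(\alpha)$ is such a sum over neurons. This gives the last claim, and the case $\alpha=1$ gives item 1.

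Each neuron is counted in item 2 with probability at most $R$. So the count exceeds $2Rm$ with probability at most $e^{-Rm/3}$.

For a standard Gaussian $z$, we have $\mathbb Ee^{\theta a_r\phi(z)}\le\mathbb E\cosh(\theta z)=e^{\theta^2/2}$. So $f_i=f(w^0,x_i)$ is 1-subgaussian, and $\mathbb Ee^{f_i^2/4}\le\sqrt2$. By Jensen's inequality the same bound holds with $f_i^2$ replaced by $b^{-1}\sum_cp_c\sum_{i\in S_c}f_i^2$. Markov's inequality gives item 3.

Finally, $\phi(z)^2$ has mean $1/2$ and second moment $3/2$. Thus $\mathbb Ee^{-\theta\phi(z)^2}\le e^{-\theta/2+3\theta^2/4}$ for $\theta\ge0$. Taking $\theta=1/6$ shows that item 4 fails for a given $i$ with probability at most $e^{-m/48}$. A union bound finishes the proof. ∎

In the next two lemmas, assume $H_c\succeq s/2$ and $\epsilon^2\le\omega s$. In particular, $\epsilon^2\tau\le\omega$.

**Lemma 2.** *If $A,A'$ are $\epsilon$-close and $0\le\theta\le1/L$, then $|I-\theta A'^TA|\le1-\theta s/8$.*

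*Proof.* For a unit vector $v$,
$$|v-\theta A'^TAv|^2\le1-2\theta(A'v)^TAv+\theta|Av|^2=1-\theta|A'v|^2+\theta|(A-A')v|^2 .$$
This is at most $1-\theta(\sqrt{s/2}-\epsilon)^2+4\theta\epsilon^2\le1-\theta s/4$. ∎

The third lemma compares a local update with its linearization, uniformly in $K$.

**Lemma 3.** *Suppose that all Jacobians and secant matrices of client $c$ are $\epsilon$-close, and that $\eta\le1/L$. Put $\sigma_c(t)=\eta\sum_{k<K}|\xi_c(w_c(t,k))|$. Then in every round*
$$\sigma_c\le C\sqrt{\tau V_c},\qquad |g_c-J_cP_c\xi_c|\le C\epsilon\sqrt{\tau V_c}.$$

*Proof.* Drop the indices $c,t$. Let $v_k$ be the displacement and $\xi_k$ the error after $k$ steps. By (2), there are $\epsilon$-close $A_k,A_k'$ with
$$v_{k+1}=v_k+\eta A_k\xi_k,\qquad \xi_k=\xi_0-A_k'^Tv_k .$$
Put $\beta=P\xi_0$ and $Y=\max_{k\le K}|v_k|$. By (3), $|J\beta|^2\le V$ and $|\beta|^2\le2\tau V$.

*Comparison with the linear iteration.* Write $v_k=v_k^*+v_k'+v_k''$, where all three sequences start at zero and
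$$\begin{aligned}
v^*_{k+1}&=v^*_k+\eta J(\xi_0-J^Tv^*_k),\\
v'_{k+1}&=v'_k-\eta J\big(J^Tv'_k+(A_k'-J)^Tv_k\big),\\
v''_{k+1}&=(I-\eta JJ^T)v''_k+\eta(A_k-J)\xi_k .
\end{aligned}$$
We have $v_k^*=\eta J\sum_{j<k}(I-\eta H)^j\xi_0$, so $v_K^*=J\beta$ and $|v_k^*|\le|J\beta|$. Also $|v_k''|\le\epsilon\sigma$.

The vector $v_k'$ lies in the range of $J$. Expanding the square and using $\eta|J|^2\le1$ gives
$$|v'_{k+1}|^2\le|v'_k|^2-\eta|J^Tv'_k|^2+\eta\epsilon^2Y^2\le(1-\eta s/2)|v_k'|^2+\eta\epsilon^2Y^2 .$$
Hence $|v_k'|\le\epsilon\sqrt{2\tau}\,Y$. It follows that
$$Y\le2(\sqrt V+\epsilon\sigma),\qquad |g-J\beta|\le C\epsilon(\sigma+\sqrt{\tau V}). \tag{4}$$

*The bound on $\sigma$.* We have $A_k^T(v_k-J\beta)=-\xi_k+o_k$, where
$$o_k=(I-\eta H)^K\xi_0+(A_k-A_k')^Tv_k-(A_k-J)^TJ\beta .$$
By (3) and (4), $|o_k|\le C(\sqrt{V/\tau}+\epsilon^2\sigma)$. Moreover,
$$|v_{k+1}-J\beta|^2-|v_k-J\beta|^2\le-\eta|\xi_k|^2+2\eta|\xi_k||o_k|\le-\tfrac\eta2|\xi_k|^2+2\eta|o_k|^2 .$$
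Let $k_0=\min\{K,\lceil1/(\eta s)\rceil\}$, so that $\eta k_0\le2\tau$. Summing over $k<k_0$ gives
$$\eta\sum_{k<k_0}|\xi_k|^2\le C(V+\tau\epsilon^4\sigma^2).$$
If $k_0<K$, then (2) and Lemma 2 give $|\xi_{k+k_0}|\le e^{-1/8}|\xi_k|$. So in either case $\sigma\le9\eta\sum_{k<k_0}|\xi_k|$. By Cauchy–Schwarz, $\sigma\le C(\sqrt{\tau V}+\epsilon^2\tau\sigma)$. Since $\epsilon^2\tau\le\omega$, the last term can be absorbed. This proves the first claim, and (4) gives the second. ∎

### B.3 Proof of Theorem 1

Set $\epsilon^2=\omega\nu$ and $R=\epsilon^2/(2L)$. The assumed width permits all the conclusions of Lemma 1, and we work on that event.

Define a *frozen network* as follows. For each pair $(i,r)$ with $|x_i^Tw_r^0|>R$, fix the gate at its initial value, and replace $\phi(w_r^Tx_i)$ by that gate times $w_r^Tx_i$. Formulas (1) and (2) remain valid. By item 2 of Lemma 1, all Jacobians and secant matrices of the frozen network are $\epsilon$-close. Its errors and Jacobians equal the true ones on
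$$\mathcal B=\{w:|w_r-w_r^0|\le R\text{ for all }r\}.$$

Fix a schedule and run the algorithm on the frozen network. We prove (a) and (b) for this run, and then show that it stays in $\mathcal B$. By induction on the steps, it then coincides with the true run.

**Step 1: descent.** Since $D\succeq s/2$ and $\tau\le1/s$, we have $I+\tau D\preceq3D/s$. Also $I+\tau D\preceq(1+\tau L)I$. Combining these with $M(\alpha)\succeq\alpha D$ and $M(\alpha)\succeq\mu/2$ gives
$$M(\alpha_t)\succeq\tfrac\nu3(I+\tau D).$$
Put $\beta=P\xi(t)$ and $Q=\langle\beta,M(\alpha_t)\beta\rangle$. By (3),
$$Q\ge\nu\tau V/3,\qquad\text{and hence}\qquad \epsilon^2\tau V\le3\omega Q. \tag{5}$$

For any $\epsilon$-close $A$, Lemma 3 and (3) give
$$|g_c-A\beta_c|\le C\epsilon\sqrt{\tau V_c},\qquad |P_c^{1/2}A^T|\le1+\epsilon\sqrt{2\tau}. \tag{6}$$
Let $d_c=w_c(t+1)-w_c(t)$, let $A_c$ be the corresponding secant matrix, and let $\Gamma$ be as in Proposition 1. Then
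$$V_c(t+1)=V_c-2(A_c\beta_c)^Td_c+|P_c^{1/2}A_c^Td_c|^2 .$$
Averaging over clients and using (6) gives
$$V(t+1)\le V-\Gamma+C\epsilon\sqrt{\tau V}\,\|d\|+C\epsilon\sqrt\tau\,\|d\|^2 .$$

The map $g\mapsto(\alpha_t\|g\|^2+(1-\alpha_t)\eta_g|\bar g|^2)^{1/2}$ is a seminorm bounded by $\|g\|$. Its value at $(J_c\beta_c)_c$ is $\sqrt Q$. Proposition 1, (5) and (6) therefore give $\sqrt\Gamma\ge(1-C\sqrt\omega)\sqrt Q$.

Since $\|d\|^2\le2\Gamma$, both error terms above are at most $C\sqrt\omega\,\Gamma$. For small $\omega$ we obtain
$$V(t+1)\le V-\tfrac34\Gamma,\qquad \Gamma\ge\tfrac45Q. \tag{7}$$
Together with (5) and the bounds on $P$ in (3), this proves (a).

For (b), the hypothesis ensures $hL^{3/2}\le\epsilon$. Then $hL\le1$ and $\tau=h$. Since $|P_c-hI|\le h^2L$, Lemma 3 gives $|g_c-hJ_c\xi_c|\le C\epsilon h|\xi_c|$. So (5) and (6) also hold when $P$ is replaced by $hI$ in the definitions of $\beta$, $V$ and $Q$. The derivation of (7) then gives (b).

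**Step 2: the global path.** By (5) and (7),
$$\sqrt{V(t)}-\sqrt{V(t+1)}\ge\sqrt{\nu\tau\Gamma}/C .$$
We also have $|\eta_g\bar g|\le\sqrt\Gamma$ and $V(0)\le2\tau B^2$. Telescoping gives the first bound below, and (a) gives the second:
$$\sum_t|\eta_g\bar g(t)|\le\frac{CB}{\sqrt\nu},\qquad \sum_t\sqrt{\tau V(t)}\le\frac{CB}\nu. \tag{8}$$

**Step 3: a single client.** Bounding $V_c$ by $V/p_c$ would bring $N$ back into the width. We use instead the distance $\Phi_c(w)$ from $w$ to the zero set of the frozen error $\xi_c$. We claim that this closed set is nonempty and that
$$\tfrac12\sqrt{V_c}\le\Phi_c\le C\sqrt{V_c/(\tau s)}. \tag{9}$$

On the range of $J_c$, consider the map $v\mapsto v+J_cH_c^{-1}\xi_c(w+v)$. By (2), its increments have the form $-J_cH_c^{-1}(A-J_c)^T(v-v')$. So it is Lipschitz with constant $\epsilon\sqrt{2/s}\le1/2$. Its fixed point $v$ satisfies $\xi_c(w+v)=0$ and $|v|^2\le4\xi_c(w)^TH_c^{-1}\xi_c(w)$. With (3), this gives the upper bound in (9).

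If $w^*$ is a nearest zero, then $\xi_c(w)=A^T(w^*-w)$ for a secant matrix $A$. The lower bound follows from (6).

Now take $w=w_c(t)$. We have $(A\beta_c)^T(w^*-w)=V_c$, so (6) and (9) give
$$g_c^T(w^*-w)\ge0.9V_c,\qquad |g_c|^2\le1.3V_c .$$
Hence $|w+\lambda_cg_c-w^*|^2\le\Phi_c^2-\lambda_cV_c/2$. Take square roots, use (9), and add the global part of the update:
$$\Phi_c(t+1)\le\Phi_c(t)-\lambda_c(t)\sqrt{\tau sV_c(t)}/C+|\eta_g\bar g(t)| .$$
By (9), $\Phi_c(0)\le CB/\sqrt s$. Summing over $t$ and using (8) and (9), we get
$$\sup_t\sqrt{\tau V_c(t)}+\sum_t\lambda_c(t)\sqrt{\tau V_c(t)}\le\frac{CB}{\sqrt{s\nu}}\le\frac{CB}\nu. \tag{10}$$

**Step 4: the run stays in $\mathcal B$.** By (1), each neuron of each iterate $w_c(t,k)$ or $u(t)$ has moved from its initial value by at most
$$\sqrt{L/m}\,\Big(\sup_t\sigma_c(t)+\sum_t\lambda_c(t)\sigma_c(t)+\sum_t\sum_{c'}p_{c'}\sigma_{c'}(t)\Big).$$
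By Lemma 3, (8) and (10), this is at most $C\sqrt{L/m}\,B/\nu$. That is at most $R$ once $m\ge C\omega^{-2}L^3B^2\nu^{-4}$, which holds by item 3 of Lemma 1. ∎

### B.4 Proof of Corollary 1

Run the algorithm with every ratio below $1/3$ raised to $1/3$. Theorem 1 applies with $\alpha=1/3$, $\nu\ge s/3$ and $\tau=1/s$, and it gives the stated bound.

By Step 4, all local and global iterates lie in $\mathcal B$. By item 4 of Lemma 1, every $w\in\mathcal B$ satisfies
$$|\varphi(w,x_i)-\varphi(w^0,x_i)|\le R\sqrt m\le2R|\varphi(w^0,x_i)| .$$
Since $R\le\omega$, the two traces are within a factor of two of each other. So all trace ratios, and all their averages, lie in $[1/3,2/3]$. No ratio is ever raised, and the run is that of the unmodified algorithm. ∎

## Appendix C Width Linear in $1/\alpha$

Theorem 1 needs $\epsilon^2$ to be small relative to $\nu$. Here we require only that it be small relative to $s$. Gate changes can then spoil the descent estimate for one round, so we prove descent over epochs of many rounds.

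### C.1 A Discrete Chain Rule

Let $T=2^q$. Choose $\ell$ uniformly from $\{1,2,4,\dots,2^{q-1}\}$, and then choose a residue modulo $\ell$ uniformly. Cut $[0,T)$ at the interior integers with that residue. This gives a random partition into windows $\mathcal I=[t_1,t_2)$ of length at most $\ell$.

**Lemma 4.** *Let real numbers $z(t)$, $0\le t\le T$, and $z(t,k)$, $0\le t<T$, $0\le k<K$, satisfy $|z(t+1)-z(t)|\le v$ and $|z(t,k)-z(t)|\le v$. Let $\pi_{\mathcal I}$ be the fraction of pairs $(t,k)$ with $t\in\mathcal I$ for which $z(t,k)\ge0$. Then*
$$\mathbb E\sum_{\mathcal I}\big|\phi(z(t_2))-\phi(z(t_1))-\pi_{\mathcal I}\,(z(t_2)-z(t_1))\big|\le12Tv/q .$$

*Proof.* If $|z(t_1)|$ or $|z(t_2)|$ exceeds $2\ell v$, then all values in the window, including both endpoints, have the same sign. The summand is then zero. Otherwise the summand is at most $|z(t_1)|+|z(t_2)|$. So it is always at most $\psi_\ell(z(t_1))+\psi_\ell(z(t_2))$, where $\psi_\ell(z)=|z|\mathbb 1\{|z|\le2\ell v\}$.

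A geometric sum over dyadic $\ell$ gives $\sum_\ell\psi_\ell(z)/\ell\le4v$ for every $z$. Given $\ell$, an interior time is a cut with probability $1/\ell$, and a cut belongs to two windows. So the interior times contribute at most $8Tv/q$. The times $0$ and $T$ contribute at most $q^{-1}\sum_\ell4\ell v\le4Tv/q$. ∎

### C.2 Proof of Theorem 2

Set $\epsilon^2=\omega s$ and $R=\epsilon^2/(3L)$, and work on the event of items 1–3 of Lemma 1. We now use the true network and the Euclidean ball
$$\mathcal B'=\{w:|w-w^0|^2\le R^3m\}.$$
At any point of this ball, at most $Rm$ neurons have moved by more than $R$. So at most $3Rm$ gates of each sample have changed. By (1) and convexity, all Jacobians and secant matrices within $\mathcal B'$ are $\epsilon$-close.

For a large absolute constant $C_1$, let $q=\lceil C_1b/(\alpha s)\rceil$, $T=2^q$ and $\Theta=hT$. The hypothesis on $h$ ensures
$$\Theta\le\alpha s/(C_1L^2).$$
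Divide the rounds into epochs of length $T$. Within one epoch, let $\xi$ and $\xi^+$ be the initial and final errors, and let $\Delta$ denote the increment over the epoch. Put
$$\chi_c=|\xi_c|+\|\xi\|,\qquad \Lambda=h\sum_t\alpha_t\ge\alpha\Theta ,$$
where the sum runs over the epoch. Note that $\|\chi\|\le2\|\xi\|$.

**Step 1: a priori bounds.** Let $U_c$ be the largest error norm of client $c$ over all its iterates in the epoch, including the final one. By (1), its displacement within the epoch is at most $\Theta\sqrt L(U_c+\|U\|)$. Therefore
$$U_c\le|\xi_c|+\Theta L(U_c+\|U\|).$$
Since $\Theta L\le1/4$, we get $\|U\|\le2\|\xi\|$ and $U_c\le2\chi_c$. So throughout the epoch:

- client $c$ moves by at most $4\Theta\sqrt L\chi_c$;
- its error changes by at most $4\Theta L\chi_c$;
- its pre-activations satisfy the hypothesis of Lemma 4 with $v=4h\sqrt{L/m}\,\chi_c$.

These bounds do not require the iterates to lie in $\mathcal B'$.

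Define $\gamma_c(t)=K^{-1}\sum_{k<K}J_c(w_c(t,k))\xi_c$, with the error held at its value at the start of the epoch. Then
$$|g_c(t)-h\gamma_c(t)|\le4h\Theta L^{3/2}\chi_c. \tag{11}$$

**Step 2: descent over an epoch.** Suppose that all iterates of the epoch lie in $\mathcal B'$. For a window $\mathcal I$, let $\gamma_c^{\mathcal I}$ be the average of $\gamma_c(t)$ over $\mathcal I$, and let $\Delta_{\mathcal I}$ denote the increment over $\mathcal I$.

Apply Lemma 4 to every pre-activation, using the same random partition. Add the results with weights $p_c|\xi_{c,i}|/\sqrt m$, and use $\sum_i|\xi_{c,i}|\le\sqrt b\,|\xi_c|$ and $L\le b$. This shows that some partition satisfies
$$\langle\xi,\Delta F\rangle\ge\sum_{\mathcal I}\langle\gamma^{\mathcal I},\Delta_{\mathcal I}w\rangle-\frac{C\Theta b}q\|\xi\|^2. \tag{12}$$

Put $u^{\mathcal I}=\eta_g\bar\gamma^{\mathcal I}$. By (11), up to an error of norm at most $Ch|\mathcal I|\Theta L^{3/2}\chi_c$, the increment $\Delta_{\mathcal I}w_c$ equals
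$$h|\mathcal I|u^{\mathcal I}+h\sum_{t\in\mathcal I}\lambda_c(t)\big(\gamma_c(t)-\eta_g\bar\gamma(t)\big).$$
The first term contributes $h|\mathcal I|\eta_g|\bar\gamma^{\mathcal I}|^2\ge h|\mathcal I||u^{\mathcal I}|^2$ to $\langle\gamma^{\mathcal I},\Delta_{\mathcal I}w\rangle$.

By $\epsilon$-closeness, $\gamma_c(t)-\eta_g\bar\gamma(t)$ is within $2\epsilon\chi_c$ of $\gamma_c^{\mathcal I}-u^{\mathcal I}$, and $|\gamma_c^{\mathcal I}|^2\ge s|\xi_c|^2/4$. Young's inequality gives
$$(\gamma_c^{\mathcal I})^T\big(\gamma_c(t)-\eta_g\bar\gamma(t)\big)\ge\frac s{16}|\xi_c|^2-\frac12|u^{\mathcal I}|^2-4\epsilon^2\chi_c^2 .$$
Multiply by $p_c\lambda_c(t)$. For the three terms use $\lambda_c\ge\alpha_t$, $\lambda_c\le1$ and $\lambda_c\le2\alpha_t$, respectively. Since $s/16-32\epsilon^2\ge s/20$, summation gives
$$\sum_{\mathcal I}\langle\gamma^{\mathcal I},\Delta_{\mathcal I}w\rangle\ge\frac12\sum_{\mathcal I}h|\mathcal I||u^{\mathcal I}|^2+\Big(\frac{\Lambda s}{20}-C\Theta^2L^2\Big)\|\xi\|^2 .$$
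By (11) and Cauchy–Schwarz,
$$|\Delta u|^2\le2\Theta\sum_{\mathcal I}h|\mathcal I||u^{\mathcal I}|^2+C\Theta^4L^3\|\xi\|^2 .$$

Insert these bounds and (12) into $\|\xi^+\|^2=\|\xi\|^2-2\langle\xi,\Delta F\rangle+\|\Delta F\|^2$, and use $\|\Delta F\|\le8\Theta L\|\xi\|$. The error terms total at most $C\Theta(\Theta L^2+b/q)\|\xi\|^2$. For large $C_1$ this is at most $\Lambda s\|\xi\|^2/20$. Thus
$$\|\xi^+\|^2\le\|\xi\|^2-\frac{|\Delta u|^2}{2\Theta}-\frac{\Lambda s}{20}\|\xi\|^2. \tag{13}$$
By the AM–GM inequality and $\Lambda\ge\alpha\Theta$, it follows that
$$\sqrt{\alpha s}\,|\Delta u|+\Lambda s\|\xi\|\le C(\|\xi\|-\|\xi^+\|). \tag{14}$$

**Step 3: a single client.** Keep the assumption of Step 2, and let $\Lambda_c=h\sum_t\lambda_c(t)$. Then $\Lambda\le\Lambda_c\le\min\{2\Lambda,1/L\}$. We have
$$\Delta w_c=\Delta u+\sum_t\lambda_c(t)(g_c(t)-\eta_g\bar g(t)),\qquad |\bar g(t)|\le2h\sqrt L\|\xi\| .$$
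So by (11) there is an $\epsilon$-close $A$ with
$$|\Delta w_c-\Delta u-\Lambda_cA\xi_c|\le C\Lambda\big(\Theta L^{3/2}|\xi_c|+\sqrt L\|\xi\|\big).$$
Formula (2), Lemma 2 and $\Theta L^2\le s/C_1$ now give
$$|\xi_c^+|\le\Big(1-\frac{\Lambda s}{16}\Big)|\xi_c|+\sqrt L|\Delta u|+C\Lambda L\|\xi\|,\qquad |\Delta w_c|\le|\Delta u|+C\Lambda\sqrt L\chi_c. \tag{15}$$

**Step 4: induction over epochs.** Put $W=B+\|\xi(0)\|/\sqrt\alpha$. Suppose that the first $j\ge0$ epochs lie in $\mathcal B'$. Summing (14) over them gives
$$\sum|\Delta u|\le CW/\sqrt s,\qquad \sum\Lambda\|\xi\|\le CW/s .$$
Summing the first inequality in (15) then gives
$$|\xi_c(jT)|+s\sum\Lambda|\xi_c|\le CLW/s .$$
The second inequality in (15) gives $|w_c(jT)-w^0|\le CL^{3/2}s^{-2}W$. By Step 1, a bound of the same form holds throughout the next epoch, with a constant independent of $j$.

The next epoch therefore lies in $\mathcal B'$ provided that $m\ge C\omega^{-3}L^6s^{-7}W^2$. This holds by item 3 of Lemma 1 and the assumed width.

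So (13) holds in every epoch, and each epoch multiplies $\|\xi\|^2$ by at most $e^{-\alpha s\Theta/20}$. Within an epoch, Step 1 bounds its growth by a factor of 4. Since $4e^{\alpha s\Theta/20}\le5$, the theorem follows. ∎

## Appendix D Proof of Theorem 3

In both constructions each client has one unit input, so $b=L=1$ and $s=1/2$. Index the clients by $0,\dots,N-1$, and let $e_0,\dots,e_{N-1}$ be orthonormal.

### D.1 Case (i)

Give client $c$ the sample $(e_c,1)$. All its gates are initially closed with probability $2^{-m}\ge1/N$, independently across clients. So some client has this property with probability at least $1-1/e$.

Its local updates vanish, and every block of every other client's update is orthogonal to its input. Its output therefore stays zero under any schedule.

### D.2 Case (ii)

Here the other clients gradually close all gates of client 0 that have a positive output weight. We may assume $h\le\omega$ and $2\alpha m\log(40m)\le\omega^4$. Put $\theta=\sqrt\alpha$ and take
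$$(x_0,y_0)=(e_0,1),\qquad (x_c,y_c)=\big(\theta e_0+\sqrt{1-\alpha}\,e_c,\,-1\big)\quad(c\ge1).$$
Let $T=\lceil\omega/(\alpha h)\rceil$, so that $\omega\le\alpha hT\le2\omega$. Set $\lambda(t)=\alpha$ for $t<T$, and $\lambda(t)=1$ afterwards.

**Step 1: the initialization.** For $c\ge1$, define
$$\zeta_{cr}=\sqrt{1-\alpha}\,e_c^Tw_r^0,\qquad \hat\xi_c=-1-m^{-1/2}\sum_ra_r\phi(\zeta_{cr}).$$
By symmetry and Chebyshev's inequality, $0\le\sum_ra_r\le3\sqrt m$ with probability at least $4/9$. Condition on such signs.

The families $(\hat\xi_c,(\zeta_{cr})_r)$ are then i.i.d. in $c$, and $\mathbb E\hat\xi_c^2\le6$. If $a_r=1$, then
$$\mathbb E\big[\hat\xi_c\mathbb 1\{\zeta_{cr}\ge0\}\big]=-\frac12-\frac{\mathbb E\phi(\zeta_{cr})}{2\sqrt m}\Big(1+\sum_{r'}a_{r'}\Big)\le-\frac12. \tag{16}$$
Each of the following events has conditional probability at least $0.95$:
$$\frac1N\sum_{c\ge1}\hat\xi_c^2\le120,\qquad Z:=\max_r|e_0^Tw_r^0|\le\sqrt{2\log(40m)}. \tag{17}$$
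The second implies $\theta\sqrt m\,Z\le\omega^2$.

**Step 2: the other clients' errors change little.** Assume (17). Let $z_{cr}$ denote the pre-activation of neuron $r$ at client $c$. Taking maxima over all neurons and all iterates up to $w_c(T)$, put
$$U_c=\max|\xi_c|,\qquad E_0=\sqrt m\max|z_{0r}|,\qquad E_c=\sqrt m\max|z_{cr}-\zeta_{cr}|\quad(c\ge1).$$
Let $\tilde U=N^{-1}\sum_{c\ge1}U_c$. We have $U_0\le1+E_0$. For $c\ge1$, $|\xi_c-\hat\xi_c|\le E_c$ at each of these iterates.

Block $r$ of $g_c(t)$ equals
$$a_rm^{-1/2}\,x_c\cdot\eta\sum_{k<K}\xi_c(t,k)\mathbb 1\{z_{cr}(t,k)\ge0\}. \tag{18}$$
Before round $T$, a client's own update has total weight at most $2\alpha$, and every other update has weight at most $1/N\le\alpha$. Also, $x_c^Tx_0=\theta$ and $x_c^Tx_{c'}=\alpha$ for distinct $c,c'\ge1$. Adding the contributions of at most $T$ rounds and one partial round gives
$$E_c\le\omega^2+5\omega(U_c+\tilde U+\theta U_0),\qquad \theta E_0\le\omega^2+5\omega(\tilde U+\theta U_0).$$
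Average the first inequality over $c\ge1$ and add the second. With (17), this gives $\tilde U+\theta U_0\le C$ for small $\omega$. Substituting back and using $\theta\le\omega^2$, we obtain an absolute constant $C_0$ with
$$\theta U_0\le C_0\omega,\qquad E_c\le\Xi_c:=C_0\omega(1+|\hat\xi_c|). \tag{19}$$

**Step 3: the global update keeps one direction.** By (19), at all these iterates and for $c\ge1$,
$$\xi_c\mathbb 1\{z_{cr}\ge0\}\le Y_{cr}:=\hat\xi_c\mathbb 1\{\zeta_{cr}\ge0\}+|\hat\xi_c|\mathbb 1\{|\zeta_{cr}|\le\Xi_c\}+\Xi_c .$$
The $Y_{cr}$ depend only on the initialization. Conditional on the signs alone, they are i.i.d. in $c$, and $\mathbb EY_{cr}^2\le C$. Moreover,
$$\Pr(|\zeta_{cr}|\le\Xi_c)\le\Pr(|\zeta_{cr}|\le\sqrt\omega)+\Pr(\Xi_c>\sqrt\omega)\le C\sqrt\omega .$$
By (16) and Cauchy–Schwarz, $\mathbb EY_{cr}\le-1/2+C\omega^{1/4}\le-2/5$ whenever $a_r=1$. Chebyshev's inequality and a union bound give
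$$\frac1N\sum_{c\ge1}Y_{cr}\le-\frac14\quad\text{for all }r\text{ with }a_r=1, \tag{20}$$
except with conditional probability $Cm/N\le C\omega^4\le0.05$. So the sign condition, (17) and (20) hold together with probability at least $\frac49\cdot0.85>\frac13$.

**Step 4: client 0 cannot recover.** On this event, (18)–(20) show that every neuron with $a_r=1$ satisfies
$$\theta\sqrt m\,z_{0r}(T)\le\theta\sqrt m\,Z+2\alpha hT\,\theta U_0-\frac{(1-\alpha)\alpha hT}4\le(1+4C_0)\omega^2-\frac\omega8<0 .$$
From round $T$ on, client 0 uses only its own updates, and these do not move a neuron whose gate is closed. Its output is therefore at most 0 forever, while its label is 1. ∎
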